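# The Cost of Exactness in Higher-Order Approximation Fixpoint Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollaci, Kostopoulos, Denecker and Bogaerts extend Approximation Fixpoint Theory to higher-order logic programs by letting approximations take approximations as arguments. A model is *exact* if it is two-valued on exact arguments. We determine how hard exactness is to decide, for fixed function-free programs over ordered inputs. For every finite set of argument types, closed in the natural sense, exactness of the well-founded model captures deterministic time polynomial in the size of the largest approximation space. The resulting lower bounds are unconditional, and we classify the sets of types for which they are superpolynomial in the two-valued grounding. With variables for sets of sets of $n$ individuals, the grounding has size $2^{O(2^n)}$, while the worst-case cost of exactness is $2^{\Theta(3^n/\sqrt n)}$. We also characterize the existence of exact stable models, and bound from below the number of revisions needed to reach an exact well-founded model.

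**Keywords:** Approximation fixpoint theory, Higher-order logic programming, Exactness, Lower bounds.

## 1 Introduction

Approximation Fixpoint Theory (AFT) (Denecker et al. 2000; 2004) derives the Kripke-Kleene, stable and well-founded semantics of a formalism from one monotone operator on partial interpretations. For ordinary logic programs, approximating is cheap. A partial interpretation has one entry per ground atom, and the well-founded model is computable in time polynomial in the grounding.

Pollaci et al. (2024), building on Charalambidis et al. (2018), lift AFT to higher orders by means of Cartesian closed categories. An approximation of a predicate becomes a monotone function on approximations of its arguments. It is *exact* if it is two-valued on exact arguments, and it then represents an ordinary two-valued predicate. Exactness is what allows them to speak of two-valued well-founded and stable models.

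These approximations have many entries that correspond to no two-valued atom, and the definition of exactness ignores all of them. One may therefore hope to drop or compress those entries, and to decide exactness at about the cost of grounding. We show that this is impossible in general.

The source of the difficulty is visible in the following program, where $U$ is a Boolean variable:

$$\mathsf{acc}\ U\leftarrow U.\qquad \mathsf{acc}\ U\leftarrow{\sim}U.\qquad \mathsf{goal}\leftarrow\mathsf{acc}\ \mathsf{goal}.$$

The predicate $\mathsf{acc}$ is true on both exact arguments. Further rules for it cannot change this, but they can change its value on the undefined argument $\mathbf u$. That value decides whether $\mathsf{goal}$ becomes true, and hence whether the well-founded model is exact. We shall hide a long computation in it, using the non-exact elements of the approximation spaces as memory.

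The closest earlier work is by Charalambidis et al. (2025). They prove that programs of order $k+1$ capture $k$-EXPTIME under the well-founded semantics of Bogaerts et al. (2024), and $k$-NEXPTIME under brave stable reasoning. Charalambidis et al. (2026) obtain space classes for a linear fragment. In that semantics, predicates take two-valued arguments only. Moreover, a classification by order, as also given for higher-order fixpoint logic by Axelsson et al. (2007), cannot distinguish $2^{2^n}$ from $2^{3^n/\sqrt n}$. We classify by type instead.

Several of our tools are borrowed. Using higher-order objects as counters goes back to Jones (2001), and Kop and Simonsen (2017) showed that non-determinism can increase the power of this technique. Charalambidis et al. (2025) enumerate two-valued relations through partial applications. Our approximations are harder to use, since a monotone program cannot observe that a value is undefined, and two approximations need not have a join. We overcome the first obstacle with the counting idea of Immerman (1988) and Szelepcsényi (1988), and the second with the hazard-free normal forms of Huffman (1957).

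Fix a finite set of argument types that contains the base types and is closed under taking argument types. Over $n$ individuals, let $A(n)$ be the size of its largest approximation space and $N(n)$ that of its largest two-valued space. For fixed function-free programs on ordered inputs, our contributions are the following.

1. Exactness of the well-founded model captures deterministic time $A(n)^{O(1)}$ (Theorem 1). For each $c$, some program needs more than $A(n)^c$ steps under every algorithm (Corollary 1).
2. Existence of an exact stable model captures the problems solved by guessing $N(n)^{O(1)}$ bits and checking them in time $A(n)^{O(1)}$ (Theorem 2). The approximations thus add deterministic work, but no guessing.
3. For each $c$, some program has an exact well-founded model that is reached only after at least $A(n)^c$ stable revisions (Theorem 3).
4. $A(n)$ is superpolynomial in $N(n)$ precisely when some type in the set has, as an argument, a predicate type that mentions individuals (Theorem 4).

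Section 2 fixes the setting and gives the basic upper bound. Section 3 shows how to compute with approximations. Section 4 derives the results on exactness, and Section 5 compares them with the cost of grounding. Section 6 concludes.

## 2 Preliminaries

We first recall the approximation spaces and the approximator of Pollaci et al. (2024, Section 5), in uncurried form. We then describe how complexity is measured.

### 2.1 Approximation Spaces

A type is either $\iota$ or a *predicate type* $\pi=\rho_1\to\dots\to\rho_m\to o$ with $m\ge0$. The $\rho_i$ are the *argument types* of $\pi$. Let $D=\{0,\dots,n-1\}$ with $n\geq 2$. The precision order $\le_p$ is equality on $D$. On truth values it is given by $\mathbf u\le_p\mathbf t$ and $\mathbf u\le_p\mathbf f$, and it extends pointwise to tuples and functions.

**Definition 1.** Let $E_\iota=V_\iota=D$. For a predicate type $\pi$, let $\mathrm{Dom}_\pi=\prod_iV_{\rho_i}$. The *two-valued space* $E_\pi$ consists of all maps $\prod_iE_{\rho_i}\to\{\mathbf t,\mathbf f\}$. The *approximation space* $V_\pi$ consists of all monotone maps $\mathrm{Dom}_\pi\to\{\mathbf u,\mathbf t,\mathbf f\}$.

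Every individual is exact and represents itself. An element $x\in V_\pi$ is *exact* if $x(a)\ne\mathbf u$ for all tuples $a$ of exact elements. It then *represents* the $e\in E_\pi$ such that $x(a)=e(d)$ whenever $a$ represents $d$.

The next lemma collects standard facts about hereditarily total elements; see Bucciarelli and Salvo (1998) and Pollaci et al. (2024, Section 3). We include the short proof.

**Lemma 1.** *Every exact element represents a unique two-valued element. Moreover:*

1. *anything above a representative of $e$ is a representative of $e$;*
2. *each $e\in E_\rho$ has a greatest representative $e^\top$;*
3. *each $x\in V_\rho$ is below some $e^\top$.*

*Proof.* The statements are trivial for $\iota$. For a predicate type $\pi$, they hold by induction for tuples in $\mathrm{Dom}_\pi$. If $x$ is exact and $a$ represents $d$, then $a\le_p d^\top$, so $x(a)=x(d^\top)$. Thus $x$ represents a unique element, and Item 1 is immediate.

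Given $e\in E_\pi$, let $e^\top(a)$ be the common value of $e(d)$ over all $d$ with $a\le_pd^\top$, and $\mathbf u$ if these values differ. At least one such $d$ exists, and exactly one exists if $a$ is exact. Hence $e^\top$ is monotone and represents $e$. Any $x\in V_\pi$ with $x(d^\top)\le_pe(d)$ for all $d$ satisfies $x\le_pe^\top$, by monotonicity. This gives Items 2 and 3. ∎

### 2.2 Programs and Fixpoints

Terms are built from variables and constants by application. A *rule* has the form $\mathsf p\ R_1\cdots R_m\leftarrow L_1,\dots,L_k$, with distinct variables $R_i$. Each $L_j$ is a term of type $o$, the negation of such a term, or an equation $\approx$ between individuals. Variables that do not occur in the head are *local*. A program is a finite set of rules.

An interpretation $I$ assigns an element of $V_\pi$ to each predicate constant of type $\pi$. It is exact if all these elements are. Application is evaluated as function application, and the connectives by Kleene's tables. The approximator $\Psi$ sets $\Psi(I)(\mathsf p)(a)$ to the Kleene disjunction of the bodies of all rules for $\mathsf p$, with the head variables bound to $a$ and the local variables ranging over exact elements. It is monotone, and its least fixpoint is the *Kripke-Kleene model*.

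An *atom* is a pair $(\mathsf p,a)$. Atoms of the same predicate are ordered by the precision of their arguments. An interpretation is then a pair $(T,F)$ of disjoint upward closed sets, holding its true and its false atoms. Write $\Psi=(\Psi^t,\Psi^f)$. When $(T,F)\le_p\Psi(T,F)$, its *stable revision* is

$$\mathrm{St}(T,F)=\big(\mathrm{lfp}\,\Psi^t(\cdot,F),\ \mathrm{gfp}\,\Psi^f(T,\cdot)\big).$$

Here the first fixpoint is taken among upward closed sets disjoint from $F$, and the second among those disjoint from $T$. This is the usual operator on lower and upper bounds, with the upper bound replaced by its complement.

A *stable fixpoint* is a fixpoint of both $\Psi$ and $\mathrm{St}$. If it is exact, it is an *exact stable model*. Iterating $\mathrm{St}$ from $(\emptyset,\emptyset)$ gives an increasing sequence whose limit is a stable fixpoint, the *well-founded model* (Charalambidis et al. 2018, Section 6).

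### 2.3 Measuring Complexity

Throughout, $\Theta$ is a finite set of types that contains $\iota$ and $o$ and is closed under taking argument types. We put

$$A(n)=\max_{\rho\in\Theta}|V_\rho|,\qquad N(n)=\max_{\rho\in\Theta}|E_\rho|.$$

By Lemma 1, $n\le N(n)\le A(n)$.

Inputs are words $w\in\{0,1\}^n$ with $n\ge2$. A word is given by facts for the *input predicates* $\mathsf{first},\mathsf{last},\mathsf{next},\mathsf{zero},\mathsf{one}$, which describe the order of $D$ and the letters of $w$.

**Definition 2.** A *$\Theta$-program* is a program without individual constants and without rules for input predicates, in which all variables and all arguments of predicate constants have types in $\Theta$. We write $P_w$ for $P$ together with the facts describing $w$.

The two-valued grounding of $P_w$ has $N(n)^{O(1)}$ atoms and rules. Time refers to multitape Turing machines, and constants may depend on $\Theta$ and $P$.

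We order all spaces linearly. The order on $D$ is the natural one. Tuples, and tables of functions, are ordered lexicographically, with $\mathbf u<\mathbf f<\mathbf t$.

**Proposition 1.**

1. *Given $\mathrm{Dom}_\pi$ with its two orders, successors in $V_\pi$ are computable in time polynomial in $|\mathrm{Dom}_\pi|$.*
2. *For a fixed $\Theta$-program, the spaces $V_\rho$ with $\rho\in\Theta$, their exact elements, the operators $\Psi$ and $\mathrm{St}$, and the well-founded model are computable in time $A(n)^{O(1)}$.*

*Proof.* Consider a partial table, and take the upward closures of its true points and of its false points. The table extends to a monotone map iff these closures are disjoint and contain no point assigned $\mathbf u$. To find a successor, raise the last entry that can be raised with the prefix remaining extendible, by the least possible amount, and complete the table greedily.

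This lists the spaces one type at a time. Every term denotes an individual or a table of size $A(n)^{O(1)}$, and every rule has $A(n)^{O(1)}$ instances. The number of atoms is $A(n)^{O(1)}$, which bounds the length of each monotone iteration. ∎

We use the following classical theorem (Papadimitriou 1985; Grädel 1992; see Dantsin et al. 2001). *On finite structures with relations for the first element, the last element and the successor of a linear order, every polynomial-time query is defined by a Datalog program that negates only the given relations.*

## 3 Computing with Approximations

In this section we show that a $\Theta$-program can evaluate any polynomial-time query about its own approximation spaces. We first introduce a positive language whose computations are invisible on exact arguments. We then give every approximation a code that this language can read.

### 3.1 Tests

For each predicate type $\pi=\rho_1\to\dots\to\rho_m\to o$ in $\Theta$, we use the *constructors* below. Here $G,H,M$ have type $\pi$, and $\bar X=X_1\cdots X_m$. The constructor $\mathsf{ff}$, of type $\pi$, has no rules.

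$$\begin{array}{ll}
\mathsf{tt}\ \bar X\leftarrow Y\approx Y.\\
\mathsf{or}\ G\ H\ \bar X\leftarrow G\ \bar X. & \mathsf{or}\ G\ H\ \bar X\leftarrow H\ \bar X.\\
\mathsf{cut}\ G\ M\ \bar X\leftarrow M\ \bar X,\ G\ \bar X. & \mathsf{cut}\ G\ M\ \bar X\leftarrow{\sim}(M\ \bar X).\\
\mathsf{eq}_i\ H\ Y\ \bar X\leftarrow H\ \bar X,\ X_i\approx Y. & (\rho_i=\iota)\\
\mathsf{pos}_i\ H\ \bar C\ \bar X\leftarrow H\ \bar X,\ X_i\ \bar C. & (\rho_i\ne\iota)\\
\mathsf{neg}_i\ H\ \bar C\ \bar X\leftarrow H\ \bar X,\ {\sim}(X_i\ \bar C). & (\rho_i\ne\iota)
\end{array}$$

Their values under $\Psi$ are exact and do not depend on the interpretation. Notice that $\mathsf{cut}\ G\ M$ agrees with $G$ where $M$ is true, and is undefined where $M$ is undefined.

For later use, we also allow *oracles*. These are further predicate constants, whose values $\omega$ are regarded as given.

**Definition 3.** A *block* defines finitely many relation symbols by clauses $\mathsf p\ \bar Z\leftarrow L_1,\dots,L_k$. The head variables are distinct and have types in $\Theta$, and local variables have type $\iota$. Each $L_j$ has one of two forms:

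1. $e\ \bar Y$ or ${\sim}(e\ \bar Y)$, where $e$ is a variable, an input predicate or an oracle, and $\bar Y$ are variables;
2. $\mathsf q\ s_1\cdots s_l$, where $\mathsf q$ belongs to this block or an earlier one, and the $s_i$ are terms built from variables, constructors, and symbols of earlier blocks.

Inside a term, an earlier symbol denotes the map that is $\mathbf t$ on its relation and $\mathbf u$ elsewhere. A literal of the first form holds if its value is $\mathbf t$. The block defines the least relations on the spaces $V_\rho$ that are closed under its clauses. A *test* is a relation, depending on $w$ and $\omega$, defined by a finite sequence of blocks.

All terms are monotone, so tests are upward closed and the definition makes sense.

We *compile* a sequence of blocks, containing a nullary symbol $\mathsf{acc}$, into a $\Theta$-program. Replace each occurrence of a block symbol $\mathsf q$ by $\mathsf q\ U$, where $U$ is a new variable of type $o$. Add the constructors, the *guards*

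$$\mathsf q\ U\ \bar Z\leftarrow U.\qquad\mathsf q\ U\ \bar Z\leftarrow{\sim}U.$$

for every block symbol $\mathsf q$, and the rule $\mathsf{goal}\leftarrow\mathsf{acc}\ \mathsf{goal}$.

Let $\Psi_\omega$ be the approximator of this program with the oracles held at $\omega$. Let $K_\omega=(T_\omega,F_\omega)$ be its least fixpoint.

**Lemma 2.**

1. *$K_\omega(\mathsf q)(\mathbf u,\cdot)$ is $\mathbf t$ on the relation defined for $\mathsf q$, and $\mathbf u$ elsewhere. The value of $\mathsf{goal}$ is $\mathbf t$ if $\mathsf{acc}$ holds, and $\mathbf u$ otherwise.*
2. *In every fixpoint of $\Psi_\omega$, the block symbols represent constantly true predicates, and the set of false atoms is $F_\omega$.*
3. *$T_\omega=\mathrm{lfp}\,\Psi^t_\omega(\cdot,F_\omega)$.*

*Proof.* The guards make $\mathsf q\ U\ \bar Z$ true when $U$ is exact, and prevent it from ever being false. Hence $\mathsf{goal}$ is not false in any fixpoint. All other predicates have fixed values, which proves Item 2.

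No block mentions a later one, so the least fixpoint can be computed block by block. At $U=\mathbf u$ the guards contribute $\mathbf u$. An atom then becomes true exactly when all literals of one of its clauses are true. Symbols of the current block occur only at the heads of positive literals, so the iteration produces the least closed relations. Finally, $K_\omega(\mathsf{goal})$ is the least fixpoint of the map $K_\omega(\mathsf{acc})$. This proves Item 1.

For Item 3, let $T'\subseteq T_\omega$ be the least fixpoint in question. Then $\Psi_\omega(T',F_\omega)\le_p(T',F_\omega)$. Hence $K_\omega\le_p(T',F_\omega)$, and $T'=T_\omega$. ∎

### 3.2 Codes

A test cannot check that $x(b)=\mathbf u$, as this property is not upward closed. Suppose, however, that we know that $x$ is defined on exactly $r$ points. It then suffices to exhibit $r$ defined points other than $b$. We therefore store each approximation together with this number.

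**Definition 4.** The *rank* $|x|$ of $x\in V_\pi$ is the number of points $a$ with $x(a)\ne\mathbf u$. We identify $\mathrm{Dom}_\pi\times D$, in its linear order, with an initial segment of the natural numbers. This segment contains all ranks, since $n\ge2$. *Codes* are defined by

$$\langle d\rangle=d\quad(d\in D),\qquad\langle x\rangle=(x,\langle r\rangle)\quad(x\in V_\pi,\ r=|x|),$$

and the code of a tuple is the concatenation of the codes of its components. A relation $R$ is *readable* if there is a test that holds of $\langle\bar x\rangle$ exactly when $R(\bar x)$.

Nothing is required of the test on tuples that are not codes.

List $\Theta$ starting with $\iota$, so that every type follows its argument types. For an initial segment $\Sigma$, let $\mathfrak S_\Sigma$ be the ordered structure whose universe is the disjoint union of the $V_\rho$ with $\rho\in\Sigma$. It has a unary relation for each of these sorts, the relations $\mathsf{zero}$ and $\mathsf{one}$, and the relations "$x(a)=v$" for each predicate type in $\Sigma$ and each truth value $v$.

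A *$\Sigma$-block* is a block whose clauses may also contain local *code variables*. These are tuples of variables that range only over the codes of elements of $V_\rho$, for some $\rho\in\Sigma$. We write them in boldface.

**Definition 5.** The segment $\Sigma$ is *good* if:

- **(G1)** every relation defined by a sequence of $\Sigma$-blocks is a test;
- **(G2)** the first element, the last element and the successor relation of each $V_\rho$ with $\rho\in\Sigma$ are readable;
- **(G3)** the relations "$x(a)=v$" of $\mathfrak S_\Sigma$ are readable.

**Proposition 2.** *Every initial segment of $\Theta$ is good.*

Before proving this, we show what a good segment provides. We need to carry uncoded parameters $\bar z$. Say that a test $\varphi$ *describes*, at $\bar z$, the relation $\{\bar x:\varphi(\langle\bar x\rangle,\bar z)\}$.

**Lemma 3.** *Let $\Sigma$ be good, and let some relations over its sorts be described by tests with parameters $\bar z$. Then each of the following is described by a test with the same parameters:*

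1. *a relation defined from them, and from readable relations, by negation-free Datalog or by $\wedge,\vee,\exists,\forall$;*
2. *a polynomial-time query on $\mathfrak S_\Sigma$ expanded by them, provided tests for their complements are also given. The resulting test is correct at all parameter and oracle values at which the given tests are complementary.*

*In particular, polynomial-time queries on $\mathfrak S_\Sigma$ are readable.*

*Proof.* On each sort, equality, the linear order, and the complements of these and of the relations in (G2) are definable from (G2) by negation-free Datalog. We may therefore assume that heads have distinct variables.

Given a Datalog program, replace each head variable by a tuple of variables of the types of its code. Replace each local variable by a code variable, and pass $\bar Z$ unchanged to all atoms that need it. This gives a $\Sigma$-block. An atom on codes depends only on atoms on codes, so on codes its stages are those of the Datalog program. Now apply (G1). Universal quantification is expressed in Datalog by walking from the first element to the last.

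For Item 2, apply the theorem quoted in Section 2.3, and split each rule according to the sorts of its variables. The complement of "$x(a)=v$" is the union of the two other such relations, and $\mathsf{zero}$ and $\mathsf{one}$ are complementary on $D$. Thus all negations can be removed. ∎

*Proof of Proposition 2.* The segment $\{\iota\}$ is good: its code variables are individual variables, and (G2) is supplied by the input. Let $\Sigma$ be good, and let $\pi=\rho_1\to\dots\to\rho_m\to o$ be the next type. We show that $\Sigma\cup\{\pi\}$ is good.

*Auxiliary tests.* Let $a,b\in\mathrm{Dom}_\pi$, let $x,M\in V_\pi$, and let $r,r'$ be numbers in $\mathrm{Dom}_\pi\times D$. There are tests with the following meanings.

| Test | Holds iff |
|---|---|
| $\mathsf{null}\ \langle r\rangle$ | $r=0$ |
| $\mathsf{inc}\ \langle r\rangle\ \langle r'\rangle$ | $r'=r+1$ |
| $\mathsf{above}\ \langle b\rangle\ a$ | $b\le_pa$ |
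| $\mathsf{ready}\ \langle b\rangle\ M$ | $M(b')=\mathbf t$ for all $b'>_pb$ |
| $\mathsf{many}\ \langle r\rangle\ x$ | $x$ is defined on at least $r$ points |
| $\mathsf{other}\ \langle r\rangle\ \langle b\rangle\ x$ | $x$ is defined on at least $r$ points other than $b$ |

To see this, use Lemma 3 with the uncoded arguments as parameters. A code of $c$ contains $c$. Hence, for a parameter $y$, single literals describe the relations $y(c)=\mathbf t$ and $y(c)=\mathbf f$.

The first two tests are polynomial-time queries on $\mathfrak S_\Sigma$. For $\mathsf{above}$, require $a_i=b_i$ when $\rho_i=\iota$, and otherwise require

$$\forall c\ \big(b_i(c)=\mathbf u\ \vee\ (b_i(c)=\mathbf t\wedge a_i(c)=\mathbf t)\ \vee\ (b_i(c)=\mathbf f\wedge a_i(c)=\mathbf f)\big).$$

For $\mathsf{ready}$, use $\forall b'\,(b'\not>_pb\vee M(b')=\mathbf t)$, whose first disjunct is a polynomial-time query. For the last two tests, a Datalog program counts along a linearly increasing sequence of defined points, avoiding $b$ in the case of $\mathsf{other}$.

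We also use a symbol $\mathsf{none}$ of type $\pi$ with no clauses. As a term, it denotes the constant map $\mathbf u$.

*Condition (G1).* Suppose that a clause $\mathsf p\ \bar Z\leftarrow\beta$ contains a code variable $(X,\bar R)$ for $\pi$. Introduce fresh symbols $\mathsf q,\mathsf{dnf},\mathsf{mask}$ in the same block, and replace the clause by

$$\begin{array}{rcl}
\mathsf q\ \bar Z\ X\ \bar R&\leftarrow&\beta.\\
\mathsf p\ \bar Z&\leftarrow&\mathsf{dnf}\ \bar Z\ \mathsf{ff}\ \mathsf{tt}.\\[3pt]
\mathsf{dnf}\ \bar Z\ G\ H&\leftarrow&\mathsf{dnf}\ \bar Z\ G\ (\mathsf{eq}_i\ H\ Y).\\
\mathsf{dnf}\ \bar Z\ G\ H&\leftarrow&\mathsf{dnf}\ \bar Z\ G\ (\mathsf{pos}_i\ H\ \bar C).\\
\mathsf{dnf}\ \bar Z\ G\ H&\leftarrow&\mathsf{dnf}\ \bar Z\ G\ (\mathsf{neg}_i\ H\ \bar C).\\
\mathsf{dnf}\ \bar Z\ G\ H&\leftarrow&\mathsf{dnf}\ \bar Z\ (\mathsf{or}\ G\ H)\ \mathsf{tt}.\\
\mathsf{dnf}\ \bar Z\ G\ H&\leftarrow&\mathsf{null}\ \mathbf R,\ \ \mathsf{mask}\ \bar Z\ G\ \mathsf{none}\ \mathbf R.\\[3pt]
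\mathsf{mask}\ \bar Z\ G\ M\ \bar R&\leftarrow&\mathsf{ready}\ \mathbf B\ M,\ \ \mathsf{inc}\ \bar R\ \mathbf R',\ \ \mathsf{mask}\ \bar Z\ G\ (\mathsf{or}\ M\ (\mathsf{above}\ \mathbf B))\ \mathbf R'.\\
\mathsf{mask}\ \bar Z\ G\ M\ \bar R&\leftarrow&\mathsf{many}\ \bar R\ (\mathsf{cut}\ G\ M),\ \ \mathsf q\ \bar Z\ (\mathsf{cut}\ G\ M)\ \bar R.
\end{array}$$

The clauses with index $i$ are included whenever the constructor exists. In them, $\bar C$ is the part of a code variable for $\mathrm{Dom}_{\rho_i}$ that holds the tuple itself. All new code variables are for types in $\Sigma$.

Read from the head downwards, a derivation through these clauses is a run of a non-deterministic procedure that ends in one call of $\mathsf q$. We claim that the possible final calls are exactly $\mathsf q\ \bar z\ \langle x\rangle$ with $x\in V_\pi$.

First, consider any run. Throughout its $\mathsf{mask}$ phase, $\bar R$ is the code of a number $r$, and $M$ takes values in $\{\mathbf u,\mathbf t\}$ and is true on at most $r$ points. Indeed, a step adds the upward closure of a point $b$ to $M$, and $\mathsf{ready}$ ensures that only $b$ can be new. Thus $x=\mathsf{cut}\ G\ M$ has rank at most $r$. The test $\mathsf{many}$ ensures rank at least $r$. Hence the final call is made on $\langle x\rangle$.

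Conversely, fix $x\in V_\pi$. For $b\in\mathrm{Dom}_\pi$, let $H_b(a)$ be the Kleene conjunction of:

- the equations $a_i\approx b_i$ with $\rho_i=\iota$;
- the values $a_i(c)$ for which $b_i(c)=\mathbf t$;
- the values ${\sim}a_i(c)$ for which $b_i(c)=\mathbf f$.

Then $H_b(b)=\mathbf t$. If $H_b(a)\ne\mathbf f$, then $a$ and $b$ never conflict, so their pointwise join is a common upper bound in $\mathrm{Dom}_\pi$.

The $\mathsf{dnf}$ phase can build $G=\bigvee_{x(b)=\mathbf t}H_b$. If $x(a)=\mathbf t$, then $G(a)=\mathbf t$. If $x(a)=\mathbf f$, monotonicity of $x$ shows that $a$ has no common upper bound with any $b$ in the disjunction, so $G(a)=\mathbf f$. Therefore $x\le_pG$.

The points on which $x$ is defined form an upward closed set. The $\mathsf{mask}$ phase can add them one at a time, more precise points first. It ends with $r=|x|$ and $\mathsf{cut}\ G\ M=x$. This proves the claim.

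By the claim, the replacement preserves the least solution for the old symbols, also when $\beta$ is recursive. Repeating it removes all code variables for $\pi$. Condition (G1) for $\Sigma$ then applies.

*Condition (G3).* The relations $x(b)=\mathbf t$ and $x(b)=\mathbf f$ are read by single literals. If $\langle x\rangle=(x,\langle r\rangle)$, then $x(b)=\mathbf u$ iff $\mathsf{other}\ \langle r\rangle\ \langle b\rangle\ x$ holds.

*Condition (G2).* Take $\langle x\rangle$ and $\langle y\rangle$ as parameters. By (G3), tests describe the tables of $x$ and $y$ as relations on $\mathrm{Dom}_\pi$, together with their complements. By Proposition 1, whether $y$ is the successor of $x$ is a polynomial-time query on $\mathfrak S_\Sigma$ expanded by these tables. Lemma 3 applies. The first and last elements are the constant maps $\mathbf u$ and $\mathbf t$, and are recognized in the same way. ∎

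## 4 The Complexity of Exactness

We now apply the construction, first to well-founded models, then to stable models, and finally to the length of the well-founded iteration.

### 4.1 Well-Founded Models

**Theorem 1.** *For a set $L$ of words of length at least two, the following are equivalent.*

1. *$L$ is decidable in time $A(n)^{O(1)}$.*
2. *For some $\Theta$-program $P$, $w\in L$ iff the well-founded model of $P_w$ is exact.*
3. *For some $\Theta$-program $P$, $w\in L$ iff $\mathsf{goal}$ is true in the well-founded model of $P_w$.*

*Moreover, one $P$ can serve for Items 2 and 3, and can be chosen with these properties. It has no local predicate variables. The Kripke-Kleene model of $P_w$ is its only stable fixpoint. When exact, this model represents an interpretation $M_w$ that is computable from $w$ in time $N(n)^{O(1)}$.*

*Proof.* Items 2 and 3 each imply Item 1, by Proposition 1.

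Assume Item 1. The structure $\mathfrak S_\Theta$ contains $w$ and has at least $A(n)$ elements. Hence "$w\in L$" is a polynomial-time query on it. By Proposition 2 and Lemma 3, a nullary test $\mathsf{acc}$, using no oracles, holds iff $w\in L$. Let $P$ be the compiled program and $K$ the Kripke-Kleene model of $P_w$.

By Lemma 2(2), every stable fixpoint has the same false atoms as $K$. By Lemma 2(3), it also has the same true atoms. So $K$ is the only stable fixpoint, and is the well-founded model. All predicates other than $\mathsf{goal}$ are exact in $K$. The value of $\mathsf{goal}$ is $\mathbf t$ if $w\in L$, and $\mathbf u$ otherwise.

The interpretation $M_w$ gives the input predicates and constructors their two-valued meanings, and makes everything else true. ∎

The hard programs thus have an evident two-valued meaning, the same whether or not $w\in L$. All the difficulty lies in knowing whether the approximator reaches it.

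**Corollary 1.** *For every $\Theta$ and every positive integer $c$, there is a $\Theta$-program $P$ with the following property. Every machine that decides whether the well-founded model of $P_w$ is exact takes more than $A(n)^c$ steps on some word of each sufficiently large length $n$. The same holds for deciding whether $P_w$ has an exact stable model.*

*Proof.* We use the usual diagonal argument. Let $L$ consist of the words $z10^j$ such that the machine with description $z$ does not accept this word within $A(n)^c$ steps, where $n$ is its length. By Proposition 1, $A(n)$ is computable in time $A(n)^{O(1)}$, so $L$ is decidable in such time. A machine with description $z$ that decides $L$ cannot halt within $A(n)^c$ steps on any $z10^j$. Apply Theorem 1. ∎

### 4.2 Exact Stable Models

A two-valued interpretation can have several stable representatives.

**Example 1.** Let $X$ have type $o$, and consider the rules $\mathsf{ch}\ X\leftarrow{\sim}(\mathsf{nch}\ X)$ and $\mathsf{nch}\ X\leftarrow{\sim}(\mathsf{ch}\ X)$. Every monotone value of $\mathsf{ch}$ gives a stable fixpoint. Two of these represent the constantly true predicate: one has $\mathsf{ch}(\mathbf u)=\mathbf u$, and the other has $\mathsf{ch}(\mathbf u)=\mathbf t$.

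The direct way to find an exact stable model is to guess all its $A(n)^{O(1)}$ entries. This would parallel the NP bound for first-order programs with tractable approximators (Pelov et al. 2007). It turns out that the entries on non-exact arguments never have to be guessed.

**Proposition 3.** *Fix a $\Theta$-program $P$. If a two-valued interpretation $M$ is represented by a stable fixpoint of $P_w$, then it is represented by a greatest one. Whether this is the case is decidable in time $A(n)^{O(1)}$.*

*Proof.* Let $M^\top=(T^*,F^*)$ be the greatest representative of $M$, computed as in Lemma 1. The pairs of upward closed sets below $M^\top$ form a complete lattice. On it, define the monotone operators

$$\Phi(X,Y)=\big(\Psi^t(X,Y)\cap T^*,\ \Psi^f(X,Y)\cap F^*\big),$$
$$R(X,Y)=\big(\mathrm{lfp}\,\Phi^t(\cdot,Y),\ \mathrm{gfp}\,\Phi^f(X,\cdot)\big).$$

The greatest fixpoint $J=(T^\circ,F^\circ)$ of $R$ is computable in time $A(n)^{O(1)}$. Suppose that a stable fixpoint $I=(T,F)$ represents $M$. We show that $I\le_pJ$, and that $J$ is a stable fixpoint representing $M$. The algorithm then only has to check the latter property of $J$.

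We have $I\le_pM^\top$. The iterates of $\Psi^t(\cdot,F)$ from $\emptyset$ stay inside $T\subseteq T^*$, so $T=\mathrm{lfp}\,\Phi^t(\cdot,F)$. The set $F$ is a fixpoint of $\Phi^f(T,\cdot)$. Any other fixpoint $Y$ is disjoint from $T$ and satisfies $Y\subseteq\Psi^f(T,Y)$, so $Y\subseteq F$ by stability. Thus $R(I)=I$, and $I\le_pJ$. By Lemma 1, $J$ represents $M$.

Next, $\Psi(J)\ge_p\Psi(I)=I$. Hence $\Psi(J)$ represents $M$, and so $\Psi(J)\le_pM^\top$. By monotonicity, $\Psi$ and $\Phi$ agree on all pairs below $J$. It follows that $\Psi(J)=J$ and $T^\circ=\mathrm{lfp}\,\Psi^t(\cdot,F^\circ)$.

Finally, let $Y=\mathrm{gfp}\,\Psi^f(T^\circ,\cdot)$, which contains $F^\circ$. The interpretation $(T^\circ,Y)$ lies above $J$, so it represents $M$, and $Y\subseteq F^*$. Then $Y$ is a fixpoint of $\Phi^f(T^\circ,\cdot)$, which gives $Y\subseteq F^\circ$. Hence $J$ is stable. ∎

The resulting upper bound is the best possible.

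**Theorem 2.** *For a set $L$ of words of length at least two, the following are equivalent.*

1. *For some $\Theta$-program $P$, $w\in L$ iff $P_w$ has an exact stable model.*
2. *There are a positive integer $c$ and an algorithm running in time $A(n)^{O(1)}$ such that $w\in L$ iff the algorithm accepts $(w,y)$ for some $y\in\{0,1\}^{N(n)^c}$.*

*Proof.* Item 1 implies Item 2: guess a two-valued interpretation and apply Proposition 3.

For the converse, take an oracle $\mathsf{ch}$ with $c$ arguments of each type in $\Theta$. It has at least $N(n)^c$ two-valued argument tuples $d$. For an exact value $\gamma$ of $\mathsf{ch}$, let $y_\gamma$ consist of the first $N(n)^c$ values $\gamma(d^\top)$, in the linear order of the tuples $d^\top$. Every $y$ arises in this way.

Consider the relation "$a$ is exact and $\gamma(a)=\mathbf t$". For exact $\gamma$, its complement is "$a$ is not exact or $\gamma(a)=\mathbf f$". Both are described by tests, since exactness of $a$ is a polynomial-time query on $\mathfrak S_\Theta$. By Lemma 3, there is a test $\mathsf{acc}$ which, for exact $\gamma$, holds iff the algorithm accepts $(w,y_\gamma)$. Compile it, and add

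$$\mathsf{ch}\ \bar X\leftarrow{\sim}(\mathsf{nch}\ \bar X).\qquad\mathsf{nch}\ \bar X\leftarrow{\sim}(\mathsf{ch}\ \bar X).$$

Regard $\mathsf{nch}$ as a second oracle. We claim that the stable fixpoints are exactly the $K_\omega$ with $\omega=(\gamma,{\sim}\gamma)$, for monotone $\gamma$.

A fixpoint of $\Psi$ gives the oracles such a value $\omega$. By Lemma 2(2), its false atoms are $F_\omega$. The oracle atoms derived as true depend only on the false atoms, so $\Psi^t(\cdot,F_\omega)=\Psi^t_\omega(\cdot,F_\omega)$. By Lemma 2(3), a stable fixpoint therefore equals $K_\omega$.

Conversely, each such $K_\omega$ is a fixpoint of $\Psi$, and satisfies the least fixpoint condition for the same reason. Any fixpoint of $\Psi^f(T_\omega,\cdot)$ agrees with $F_\omega$ on inputs, constructors and oracles. It contains no atom of a block symbol, and hence does not contain $\mathsf{goal}$. So it equals $F_\omega$, and $K_\omega$ is stable.

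By Lemma 2, $K_\omega$ is exact iff $\gamma$ is exact and $\mathsf{acc}$ holds. ∎

### 4.3 The Number of Revisions

For an ordinary program, each stable revision before the last decides a new ground atom. At higher orders, the revisions can instead be spent on non-exact arguments, even when the final model is exact.

**Theorem 3.** *For every $\Theta$ and every positive integer $c$, there is a $\Theta$-program whose well-founded model is exact on every input, and is reached only after at least $A(n)^c$ stable revisions.*

*Proof.* Let $s_1,\dots,s_\ell$ list, in order, the product of $c$ copies of every $V_\rho$ with $\rho\in\Theta$. Then $\ell\ge A(n)^c$. By Lemma 3, tests $\mathsf{min}$, $\mathsf{max}$ and $\mathsf{step}$ read the first element, the last element and the successor relation of this list. With an oracle $\mathsf{wait}$, define

$$\mathsf{reach}\ \bar X\leftarrow\mathsf{min}\ \bar X.\qquad
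\mathsf{reach}\ \bar X\leftarrow\mathsf{step}\ \mathbf Y\ \bar X,\ {\sim}(\mathsf{wait}\ \mathbf Y).\qquad
\mathsf{acc}\leftarrow\mathsf{max}\ \mathbf X,\ \mathsf{reach}\ \mathbf X.$$

Eliminate the code variables by (G1), compile, and add the rule

$$\mathsf{wait}\ \bar Y\leftarrow{\sim}(\mathsf{reach}\ \mathsf{goal}\ \bar Y).$$

Let $W$ be the well-founded model and $\omega=W(\mathsf{wait})$. Then $W$ is a fixpoint of $\Psi_\omega$, so $W\ge_pK_\omega$ and $\mathsf{goal}$ is not false. Suppose that it is undefined. By induction on $j$, the atom $\mathsf{reach}\ \mathbf u\ \langle s_j\rangle$ is true and $\mathsf{wait}\ \langle s_j\rangle$ is false. Then $\mathsf{acc}$ holds and $\mathsf{goal}$ is true, a contradiction. So $\mathsf{goal}$ is true, $\mathsf{wait}$ is constantly false, and $W$ is exact.

Let $(T_k,F_k)\le_pW$ be the result of $k$ revisions, and let $\omega_k$ be its value for $\mathsf{wait}$. No atom of a block symbol, nor $\mathsf{goal}$, is false in it, so $F_k\subseteq F_{\omega_k}$. For the same reason, $\Psi^t(\cdot,F_k)$ derives no atom of $\mathsf{wait}$. Hence $T_{\omega_k}$ is closed under $\Psi^t(\cdot,F_k)$, and $T_{k+1}\subseteq T_{\omega_k}$. Lemma 2(1) now gives:

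- if $\mathsf{goal}\in T_{k+1}$, then $\mathsf{wait}\ \langle s_{\ell-1}\rangle\in F_k$;
- if $\mathsf{reach}\ \mathbf u\ \langle s_{j+1}\rangle\in T_{k+1}$, then $\mathsf{wait}\ \langle s_j\rangle\in F_k$.

Since $F_{k+1}=\Psi^f(T_k,F_{k+1})$, we also have:

- if $\mathsf{goal}\notin T_k$ and $\mathsf{wait}\ \langle s_j\rangle\in F_{k+1}$, then $\mathsf{reach}\ \mathbf u\ \langle s_j\rangle\in T_k$.

Start at the first revision that makes $\mathsf{goal}$ true, and follow these implications backwards. Since $T_0=F_0=\emptyset$, that revision has index at least $2\ell-1\geq \ell$. ∎

## 5 Comparison with the Two-Valued Grounding

It remains to see when $A(n)$ is much larger than $N(n)$. Call a type *deep* if one of its argument types is a predicate type in which $\iota$ occurs. For instance, $(\iota\to o)\to o$ is deep, while $\iota\to\iota\to o$ and $\iota\to(o\to o)\to o$ are not. A variable of the first type occurs in the generic predicate `maximal` of Bogaerts et al. (2024).

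Let $\pi_1=\iota\to o$, $\pi_{k+1}=\pi_k\to o$ and $\Theta_k=\{\iota,o,\pi_1,\dots,\pi_k\}$. Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Logarithms are to base two. In size estimates, $\Theta(\cdot)$ has its usual asymptotic meaning.

**Theorem 4.**

1. *If $\Theta$ contains no deep type, then $A(n)=N(n)^{O(1)}$.*
2. *If $\Theta$ contains a deep type, then $\log A(n)/\log N(n)\to\infty$.*
3. *For $\Theta_k$ with $k\ge2$, we have $N(n)=\exp_{k-1}(2^n)$ and $A(n)=\exp_{k-1}\big(\Theta(3^n/\sqrt n)\big)$.*

The count for $\pi_2$ is classical; see Alekseev (1974) for sharper estimates. We only need the bound of Hansel (1966): the Boolean cube of dimension $j$ has at most $3^{\binom j{\lfloor j/2\rfloor}}$ upward closed subsets.

*Proof.* *Item 1.* A predicate type that is not deep has some number $j$ of individual arguments, and its other argument spaces have constant size. Its two spaces therefore have sizes $\alpha^{n^j}$ and $\beta^{n^j}$, for constants $\alpha,\beta\ge2$.

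*Item 2.* By Lemma 1, the elements $e^\top$ are maximal. They form an antichain of size $|E_\rho|$ in $V_\rho$.

Let $\sigma$ be a predicate type with $q$ two-valued argument tuples $d$, so that $|E_\sigma|=2^q$. Any assignment of truth values to the maximal points $d^\top$, extended by $\mathbf u$, is monotone. So $V_\sigma$ contains a copy of $\{\mathbf u,\mathbf t,\mathbf f\}^q$. The vectors with exactly $\lfloor q/3\rfloor$ undefined entries form an antichain. By Stirling's formula, its size is

$$\binom q{\lfloor q/3\rfloor}2^{\,q-\lfloor q/3\rfloor}=\Omega(3^q/\sqrt q).$$

Each subset of an antichain in $\mathrm{Dom}_\pi$ gives a different element of $V_\pi$, true on its upward closure and undefined elsewhere. Taking products of antichains, we find that if $\sigma$ is an argument type of $\pi$, then

$$\log|V_\pi|\ \ge\ \Omega\big((3/2)^q/\sqrt q\big)\cdot\log|E_\pi|.$$

If $\iota$ occurs in $\sigma$, then $q\ge n$. So for a deep type $\pi$ this factor tends to infinity, and $|E_\pi|\ge2^{2^n}$. Types that are not deep have at most $2^{n^{O(1)}}$ two-valued elements. Hence, for large $n$, the maximum $N(n)$ is attained at a deep type.

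*Item 3.* The value of $N(n)$ is immediate. Let $w_k$ be the size of a largest antichain in $V_{\pi_k}$. We have seen that $w_1=\Omega(3^n/\sqrt n)$. The subsets of size $\lfloor w_k/2\rfloor$ of such an antichain give pairwise incomparable elements of $V_{\pi_{k+1}}$. For $w_k\ge8$, this yields $w_{k+1}\ge2^{w_k/2}$, and so $w_{k+1}/4\ge2^{w_k/4}$. Thus $|V_{\pi_k}|\ge\exp_{k-1}(w_1/4)$ for large $n$.

For the upper bound, partition $\{\mathbf u,\mathbf t,\mathbf f\}^n$ according to the set of positions holding $\mathbf f$. This gives $\binom nj$ Boolean cubes of dimension $j$, for each $j$. An element of $V_{\pi_2}$ is determined by two upward closed sets in each cube. By Hansel's bound and the Cauchy-Schwarz inequality,

$$\log|V_{\pi_2}|=O\Big(\sum_j\binom nj\frac{2^j}{\sqrt{j+1}}\Big)=O\Big(\Big(3^n\sum_j\binom nj\frac{2^j}{j+1}\Big)^{1/2}\Big)=O(3^n/\sqrt n).$$

The last step uses $\sum_j\binom nj2^j/(j+1)=(3^{n+1}-1)/(2n+2)$. Finally, $|V_{\pi_{k+1}}|\le3^{|V_{\pi_k}|}$ gives $2|V_{\pi_{k+1}}|\le2^{2|V_{\pi_k}|}$, and the bound follows by induction. ∎

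**Corollary 2.** *Each of the following holds for all $\Theta$-programs if and only if $\Theta$ contains no deep type:*

1. *exactness of the well-founded model is decidable in time $N(n)^{O(1)}$;*
2. *whether a given two-valued interpretation is represented by a stable fixpoint is decidable in time $N(n)^{O(1)}$;*
3. *the well-founded model is reached after $N(n)^{O(1)}$ stable revisions.*

*Proof.* Without deep types, use Theorem 4(1) with Propositions 1 and 3. With a deep type, Theorem 4(2), Corollary 1 and Theorem 3 refute Items 1 and 3. For the program of Corollary 1, the interpretation $M_w$ is represented by a stable fixpoint iff the well-founded model is exact. Since $M_w$ is computable in time $N(n)^{O(1)}$, Item 2 fails too. ∎

For $\Theta_2$, the worst-case cost of exactness, expressed in terms of $N$, is

$$2^{\Theta\left((\log N)^{\log 3}/\sqrt{\log\log N}\right)}.$$

For $\Theta_3$, it exceeds every quasi-polynomial in $N$.

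By contrast, the semantics of Bogaerts et al. (2024) evaluates an application by running through at most $N(n)$ two-valued arguments. The count in Proposition 1 then gives its well-founded model in time $N(n)^{O(1)}$. So, when $\Theta$ contains a deep type, some language is defined by a $\Theta$-program under the semantics studied here, and by none under theirs.

Finally, we ask whether another approximation system could avoid the cost. Our hard programs have no local predicate variables, so the range chosen for such variables is irrelevant. In particular, the lower bounds also hold for the approximator of Charalambidis et al. (2018). For the Kripke-Kleene model, the choice of base space is irrelevant as well.

**Proposition 4.** *Replace $V_o$ by any chain complete poset that contains $\{\mathbf u,\mathbf t,\mathbf f\}$, with $\mathbf u$ as its least element. Form the higher spaces from all monotone maps, and interpret the connectives by monotone extensions of Kleene's tables. For a $\Theta$-program without local predicate variables, every propositional constant keeps its Kripke-Kleene value.*

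*Proof.* Relate each individual, and each of $\mathbf u,\mathbf t,\mathbf f$, to itself. Relate an old function to a new one if they send related arguments to related values. Application and the connectives preserve this relation, so the two approximators send related interpretations to related interpretations. The least interpretations are related. At limit stages the relation is preserved, since an increasing sequence in $\{\mathbf u,\mathbf t,\mathbf f\}$ is eventually constant. Hence the least fixpoints are related. ∎

The lower bound of Corollary 1 therefore applies to the Kripke-Kleene value of $\mathsf{goal}$ in all these systems. They include the four-valued square bilattices of Pollaci et al. (2024, Section 4), with Belnap's connectives.

## 6 Conclusion

For fixed function-free programs on ordered inputs, we have determined the cost of exactness at every closed finite set of types, up to a polynomial. The non-exact entries of a higher-order approximation can all serve as memory, even in a program whose two-valued meaning is evident. Consequently, no representation of the approximation spaces gives an exactness test that beats tabulating them by more than a polynomial in the worst case. Once a deep type is allowed, this cost is superpolynomial in the grounding. Exact stable models inherit the deterministic cost, but need no guesses beyond the two-valued interpretation.

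Two questions remain. Proposition 4 concerns only the Kripke-Kleene model, and extending it to stable revision requires a definition of that operator for arbitrary approximation systems. It would also be useful to find syntactic conditions, weaker than the absence of deep types, under which exactness can be decided at the cost of grounding.
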